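\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\R}{\mathbb{R}}

\title[Asymptotic unbiasedness of QAIC]{A short proof of the asymptotic unbiasedness of QAIC of SEM for jump-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Structural equation modeling (SEM) for jump-diffusion processes describes high-frequency data through latent factors. To compare such models, Kusano and Uchida introduced a quasi-Akaike information criterion (QAIC). Their main theorem says that the bias of the maximized quasi-log-likelihood converges to the number of parameters. In this study, we give a short, self-contained proof. The quasi-log-likelihood is linear in one finite-dimensional statistic, so the bias is exactly a covariance, and it suffices to compare that statistic with a sum of independent variables. Their large deviation inequality and moment convergence follow in a few more lines. The proof needs fewer assumptions and widens the range of the threshold exponent from $[3/8,1/2)$ to $(1/4,1/2)$.
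\end{abstract}
\maketitle

\section{Introduction}
We study the bias correction behind the Akaike-type information criterion of structural equation modeling (SEM) for jump-diffusion processes. The setting is that of Kusano and Uchida \cite{KU}, and we begin with the true model. On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$, the $p$-dimensional observable process $X_t=(X_{1,t}^\top,X_{2,t}^\top)^\top$ is linked to c\`adl\`ag adapted latent processes by
\[
X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad
X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\mathbf\Gamma\xi_t+\zeta_t .
\]
The loading matrices are constant, and $\mathbf\Psi=\mathbb I-\mathbf B$ is invertible, where $\mathbb I$ is the identity matrix. Write $(V_1,V_2,V_3,V_4)=(\xi,\delta,\varepsilon,\zeta)$. The $d_j$-dimensional process $V_j$ starts from a non-random point and solves
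\begin{equation}\label{sde}
dV_{j,t}=a_j(V_{j,t-})\,dt+\mathbf S_j\,dW_{j,t}+\int_{E_j}c_j(V_{j,t-},z)\,\mu_j(dt,dz),
\qquad E_j=\R^{d_j}\setminus\{0\}.
\end{equation}
Here $a_j$ and $c_j$ are Borel functions, $\mathbf S_j$ is a constant matrix, and $W_j$ is a standard $(\mathcal F_t)$-Wiener process. The Poisson random measure $\mu_j$ has intensity $f_j(z)\,dz\,dt$ with $0<\int f_j(z)\,dz<\infty$. For each $t$, the $\sigma$-field $\mathcal F_t$, the increments of $W_1,\dots,W_4$ after $t$, and the restrictions of $\mu_1,\dots,\mu_4$ to times after $t$ are mutually independent. Eliminating $\eta$ gives
\begin{equation}\label{linear}
X_t=\sum_{j=1}^4P_jV_{j,t},\qquad
(P_1,P_2,P_3,P_4)=
\begin{pmatrix}
\mathbf\Lambda_1&\mathbb I&0&0\\
\mathbf\Lambda_2\mathbf\Psi^{-1}\mathbf\Gamma&0&\mathbb I&\mathbf\Lambda_2\mathbf\Psi^{-1}
\end{pmatrix}.
\end{equation}
Thus $X$ has the volatility matrix $\Sig_0=\sum_jP_j\mathbf S_j\mathbf S_j^\top P_j^\top$. The data are $\mathbb X_n=\{X_{t_i}\}_{i=0}^n$, where $t_i=ih_n$, $h_n=T/n$, and $T>0$ is fixed.

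A candidate model has the same form. The unknown entries of its loading matrices and latent volatility matrices make up a parameter $\theta$ in a bounded open set $\Theta\subset\R^q$, and they determine a volatility matrix $\Sig(\theta)$ for $X$. The map $\Sig$ is twice continuously differentiable on $\Theta$, and it is continuous and positive definite on the closure $\bar\Theta$. The results below concern one correctly specified candidate, so we omit the model index and assume that $\Sig(\theta_0)=\Sig_0$ for some $\theta_0\in\Theta$.

The criterion of Akaike \cite{Akaike} has been adapted to many models for high-frequency data. Uchida \cite{Uchida} treated ergodic diffusions, Eguchi and Masuda \cite{EM} treated L\'evy driven equations, and Uehara \cite{Uehara} treated ergodic jump diffusions. For SEM, Kusano and Uchida constructed a quasi-AIC (QAIC) for diffusions in \cite{KUdiff}, developed estimation under jumps in \cite{KUjump}, and justified QAIC in the present setting in \cite{KU}. Their later paper \cite{KUbic} studies a Bayesian criterion and selection probabilities.

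The only earlier proof of the bias formula in this setting that we know is the one in \cite{KU}. It first bounds all moments of the normalized quasi-log-likelihood and of its first three derivatives, using conditional expansions from \cite{KUjump} and an inequality of Ogihara and Yoshida \cite{OY}. It then applies the large deviation theorem of Yoshida \cite{Yoshida} and the asymptotic normality from \cite{KUjump}. Finally, it expands the in-sample and out-of-sample quasi-log-likelihoods to third order.

In this paper, we use instead the linearity of the quasi-log-likelihood in one statistic. This has two consequences for every $n$. The estimation error is bounded pathwise by the fluctuation of the statistic, and the bias equals a covariance. The only estimate needed for the jump-diffusion process is then a comparison of this statistic with its Brownian counterpart, in which the jumps are simply counted. None of the results just listed is used. Beyond elementary probability, we need only Burkholder's inequality and the central limit theorem for i.i.d.\ vectors.

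The separate ideas are known, and our contribution is to combine them for this problem. The covariance form of the bias is due to Efron \cite{Efron86,Efron04}; see also Mitchell et al.\ \cite{MAR}. Without jumps, the quasi-likelihood is written through the realized covariance in \cite[Remark 4]{KUdiff}. Comparing truncated increments with those of the continuous part is the standard approach of Mancini \cite{Mancini} and Jacod and Protter \cite{JP}. The pathwise bound is the usual stability argument for a maximizer under quadratic growth; see Bonnans and Shapiro \cite[Chapter 4]{BS}. Nishiyama \cite{Nishiyama} and Negri and Nishiyama \cite{NN} obtained moment convergence of estimators without large deviation inequalities, by other methods.

Section \ref{sec:notation} lists the notation and assumptions, and Section \ref{sec:main} states the results. Section \ref{sec:example} gives an example on the range of the threshold exponent, which the proofs do not use. Section \ref{sec:proofs} contains the proofs.

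\section{Notation and Assumptions}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|F\|_L=\E[|F|^L]^{1/L}$. The increments of a process $S$ are $\Delta_i^nS=S_{t_i}-S_{t_{i-1}}$. The gradient in $\theta$ is $\partial_\theta=(\partial_1,\dots,\partial_q)^\top$, and $Z_q$ is a standard normal vector in $\R^q$. Constants $C$ may change from line to line but never depend on $n$ or $i$. We impose two conditions for $j=1,\dots,4$.
\begin{enumerate}
\item[{\bf[A1]}] For some $C>0$ and $\kappa(z)=C(1+|z|)^C$, and for all $x,y\in\R^{d_j}$ and $z\in E_j$,
\begin{gather*}
|a_j(x)-a_j(y)|\le C|x-y|,\qquad |c_j(x,z)-c_j(y,z)|\le\kappa(z)|x-y|,\\
|c_j(x,z)|\le\kappa(z)(1+|x|).
\end{gather*}
\item[{\bf[A3$'$]}] $\int|z|^Lf_j(z)\,dz<\infty$ for every $L\ge1$.
\end{enumerate}

\begin{remark}
The labels follow \cite{KU}: [A1] is the same condition, and [A3$'$] is the second half of [A3] there. We do not need the smoothness of the drift in [A2], the bound on $f_j$ near zero in [A3], or the lower bound on $c_j$ in [A4].
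\end{remark}

\section{Main results}\label{sec:main}
Fix $D>0$ and $\rho\in(1/4,1/2)$. The quasi-log-likelihood of \cite{KU,KUjump} discards large increments, as in Shimizu and Yoshida \cite{SY}:
\[
\HH_n(\mathbb X_n,\theta)=-\frac12\sum_{i=1}^n
\Bigl\{h_n^{-1}(\Delta_i^nX)^\top\Sig(\theta)^{-1}\Delta_i^nX+\log\det\Sig(\theta)\Bigr\}
\mathbf 1_{\{|\Delta_i^nX|\le Dh_n^\rho\}} .
\]
We abbreviate it to $\HH_n(\theta)$. Let $\hat\theta_n=\hat\theta_n(\mathbb X_n)$ be any measurable maximizer of $\HH_n$ on $\bar\Theta$, and put $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$. On $\mathbb U_n=\{u\in\R^q:\theta_0+u/\sqrt n\in\Theta\}$, define
\[
\mathbf Z_n(u)=\exp\bigl\{\HH_n(\theta_0+u/\sqrt n)-\HH_n(\theta_0)\bigr\}.
\]
The limiting contrast $\YY$ and the $q\times q$ information matrix $\II$ are
\begin{align*}
\YY(\theta)&=-\frac12\tr\bigl(\Sig(\theta)^{-1}\Sig_0-\mathbb I\bigr)-\frac12\log\frac{\det\Sig(\theta)}{\det\Sig_0},\\
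\II_{jk}&=\frac12\tr\bigl(\Sig_0^{-1}\,\partial_j\Sig(\theta_0)\,\Sig_0^{-1}\,\partial_k\Sig(\theta_0)\bigr).
\end{align*}
We use the identifiability condition of \cite{KU}.
\begin{enumerate}
\item[{\bf[B1]}] For some $\chi>0$, the inequality $\YY(\theta)\le-\chi|\theta-\theta_0|^2$ holds on $\Theta$.
\end{enumerate}

\begin{remark}
In \cite{KU}, the information matrix is written as $\Delta_0^\top\mathbf W^{-1}\Delta_0$. There $\Delta_0$ is the Jacobian of $\vech\Sig$ at $\theta_0$, and $\mathbf W=2\mathbb D_p^+(\Sig_0\otimes\Sig_0)\mathbb D_p^{+\top}$, where $\mathbb D_p^+$ is the Moore--Penrose inverse of the duplication matrix $\mathbb D_p$. This is our $\II$, because $\mathbf W^{-1}=\frac12\mathbb D_p^\top(\Sig_0^{-1}\otimes\Sig_0^{-1})\mathbb D_p$; see \cite[Chapter 3]{MN}.
\end{remark}

The next three statements contain the statements with the same numbers in \cite{KU}, where [A1]--[A4], [B1] and $\rho\in[3/8,1/2)$ are assumed. The first is a polynomial-type large deviation inequality.

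\begin{theorem}\label{thm:ld}
Under [A1], [A3$'$] and [B1], each $L>0$ admits a constant $C_L$ such that
\[
\PP\Bigl(\sup_{u\in\mathbb U_n,\ |u|\ge r}\mathbf Z_n(u)\ge e^{-r}\Bigr)\le\frac{C_L}{r^L}
\qquad(r>0,\ n\in\mathbb N).
\]
\end{theorem}

\begin{proposition}\label{prop:moment}
Under [A1], [A3$'$] and [B1], we have $\sup_n\E[|\hat u_n|^L]<\infty$ for every $L>0$. Moreover, $\II$ is positive definite, and
\[
\E[f(\hat u_n)]\longrightarrow\E\bigl[f(\II^{-1/2}Z_q)\bigr]
\]
for every continuous function $f$ of polynomial growth on $\R^q$.
\end{proposition}

The main theorem is the bias formula. Let $\mathbb Z_n$ be an independent copy of $\mathbb X_n$. A subscript on $\E$ indicates the sample that is integrated out.

\begin{theorem}\label{thm:bias}
Under [A1], [A3$'$] and [B1], as $n\to\infty$,
\[
\E_{\mathbb X_n}\Bigl[\HH_n\bigl(\mathbb X_n,\hat\theta_n(\mathbb X_n)\bigr)\Bigr]
-\E_{\mathbb X_n}\Bigl[\E_{\mathbb Z_n}\Bigl[\HH_n\bigl(\mathbb Z_n,\hat\theta_n(\mathbb X_n)\bigr)\Bigr]\Bigr]=q+o(1).
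\]
\end{theorem}

In other words, $\mathbf{QAIC}_n=-2\HH_n(\mathbb X_n,\hat\theta_n)+2q$ is asymptotically unbiased for the predictive loss $-2\E_{\mathbb X_n}[\E_{\mathbb Z_n}[\HH_n(\mathbb Z_n,\hat\theta_n)]]$.

\section{Example}\label{sec:example}
We show that Proposition \ref{prop:moment} fails for $0<\rho<1/4$, even under [A1]--[A4] of \cite{KU} and [B1]. We make no claim about Theorem \ref{thm:bias} in that range.

Let all latent processes be scalar, with $\mathbf\Lambda_1=\mathbf\Lambda_2=\mathbf S_j=1$, $\mathbf B=\mathbf\Gamma=0$, $a_j=0$ and $c_j(x,z)=z$. Let each $f_j$ be the standard normal density. The only unknown is the volatility $\theta\in(1/2,2)$ of $\xi$, so $\Sig(\theta)=\Diag(1+\theta,2)$ and $\theta_0=1$. Since $\YY'(\theta)=(1-\theta)/\{2(1+\theta)^2\}$, condition [B1] holds with $\chi=1/36$.

Put $\tau_n=Dh_n^{\rho-1/2}$, and let $\sqrt{h_n}\,g_i$ be the Brownian part of $\Delta_i^nX$. Consider the event that exactly one jump occurs in $(0,T]$, that it is a jump of $\xi$, and that its size lies in $[Dh_n^\rho/4,Dh_n^\rho/2]$. Its probability is at least $cn^{-\rho}$ for some $c>0$. It is independent of the event
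\[
\Bigl\{\max_i|g_i|\le\tau_n/16,\quad \sum_{i}(g_i^{(1)})^2\ge2n-\tau_n^2/64\Bigr\},
\]
where the superscript denotes the first coordinate. Since $\tau_n^2/\sqrt n\to\infty$, Gaussian tail bounds and Chebyshev's inequality show that the second event has probability tending to one.

When both events occur, no increment is discarded, so $\hat\theta_n$ is the point of $[1/2,2]$ nearest to $Q_n/n-1$, where $Q_n=h_n^{-1}\sum_i(\Delta_i^nX^{(1)})^2$. The jump raises $Q_n$ by at least $(\tau_n/4)(\tau_n/4-\tau_n/8)=\tau_n^2/32$. Hence $\hat\theta_n-1\ge\tau_n^2/(64n)$ there for large $n$. It follows that $\E[|\hat u_n|^L]\ge c'n^{L(1/2-2\rho)-\rho}$ with $c'>0$, which diverges for large $L$.

\section{Proofs}\label{sec:proofs}
Throughout this section, [A1], [A3$'$] and [B1] hold. Give $\R^{p\times p}\times\R$ the Euclidean inner product $\langle(Q,\nu),(Q',\nu')\rangle=\tr(Q^\top Q')+\nu\nu'$. Put $x_i=h_n^{-1/2}\Delta_i^nX$ and $\tau_n=Dh_n^{\rho-1/2}$, and define
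\begin{gather*}
s(x)=(xx^\top,1),\qquad s_n(x)=s(x)\mathbf 1_{\{|x|\le\tau_n\}},\qquad \bar s=(\Sig_0,1),\\
G_n=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{s_n(x_i)-\bar s\bigr\},\qquad
\psi(\theta)=-\frac12\Bigl(\Sig(\theta)^{-1}-\Sig_0^{-1},\ \log\frac{\det\Sig(\theta)}{\det\Sig_0}\Bigr).
\end{gather*}
Then $\HH_n(\theta)-\HH_n(\theta_0)=\sum_i\langle s_n(x_i),\psi(\theta)\rangle$ and $\YY(\theta)=\langle\bar s,\psi(\theta)\rangle$. This gives the exact identity
\begin{equation}\label{key}
\HH_n(\theta)-\HH_n(\theta_0)=n\YY(\theta)+\sqrt n\,\langle G_n,\psi(\theta)\rangle,\qquad\theta\in\bar\Theta .
\end{equation}

We first study $G_n$. By \eqref{sde} and \eqref{linear},
\[
X_t=X_0+\int_0^tb_v\,dv+\widetilde W_t+J_t,\qquad
b_t=\sum_jP_ja_j(V_{j,t}),\qquad \widetilde W_t=\sum_jP_j\mathbf S_jW_{j,t},
\]
where $J$ is constant between the jumps of the Poisson process $N_t=\sum_j\mu_j((0,t]\times E_j)$. The vectors $g_i=h_n^{-1/2}\Delta_i^n\widetilde W$ are i.i.d.\ centered normal with covariance $\Sig_0$, and $g_i$ is independent of $\mathcal F_{t_{i-1}}$. The Brownian counterpart of $G_n$ is the centered i.i.d.\ sum
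\[
G_n^0=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{s(g_i)-\bar s\bigr\}.
\]
For martingale differences $m_i$ in a Euclidean space and $L\ge2$, Burkholder's inequality \cite{Burkholder} followed by Minkowski's inequality gives
\begin{equation}\label{burk}
\Bigl\|\sum_{i=1}^nm_i\Bigr\|_L\le C\Bigl\|\sum_{i=1}^n|m_i|^2\Bigr\|_{L/2}^{1/2}\le C\sqrt n\max_i\|m_i\|_L,
\end{equation}
where $C$ depends only on $L$ and the dimension. The first lemma is standard, and we prove it for completeness.

\begin{lemma}\label{lem:drift}
All moments of $b^*=\sup_{t\le T}|b_t|$ are finite.
\end{lemma}
\begin{proof}
Fix $j$ and drop it from the notation. Since $|a(x)|\le C(1+|x|)$, it suffices to bound $\sup_{t\le T}|V_t|$. Let $w=1+|V_0|+\sup_{t\le T}|\mathbf SW_t|$. For $t\le T$, \eqref{sde} gives
\[
1+|V_t|\le R_t:=w+C\int_0^t(1+|V_v|)\,dv+\int_{(0,t]\times E}\kappa(z)(1+|V_{v-}|)\,\mu(dv,dz).
\]
So $R'\le CR$ between the atoms of $\mu$, and an atom with mark $z$ multiplies $R$ by at most $1+\kappa(z)$. Hence $\sup_{t\le T}|V_t|\le R_T\le we^{CT}\Pi$, where $\Pi$ is the product of $1+\kappa(z)$ over the atoms up to time $T$. Conditioning on their number yields
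\[
\E[\Pi^L]=\exp\Bigl(T\int\bigl\{(1+\kappa(z))^L-1\bigr\}f(z)\,dz\Bigr),
\]
which is finite for every $L$ by [A3$'$]. All moments of $w$ are finite too, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:G}
For every $L\ge2$, we have $\|G_n-G_n^0\|_L\to0$. Consequently, $\sup_n\|G_n\|_L<\infty$ and $\E[G_n]\to0$.
\end{lemma}
\begin{proof}
Let $e_i=h_n^{-1/2}\int_{t_{i-1}}^{t_i}b_t\,dt$ and $y_i=g_i+e_i$. Since $|e_i|\le\sqrt{h_n}\,b^*$, Lemma \ref{lem:drift} bounds each moment of $y_i$ uniformly in $i$ and $n$.

First, we remove the jumps and the truncation. We have $|s_n|\le1+\tau_n^2$, and $x_i=y_i$ unless $\Delta_i^nN\ge1$. Therefore, for any $k>0$,
\begin{align*}
|s_n(x_i)-s(y_i)|&\le|s_n(x_i)-s_n(y_i)|+|s(y_i)|\mathbf 1_{\{|y_i|>\tau_n\}}\\
&\le2(1+\tau_n^2)\Delta_i^nN+\tau_n^{-k}|y_i|^k(1+|y_i|^2).
\end{align*}
Take $k=(1/2-\rho)^{-1}$, so that $n\tau_n^{-k}$ is constant. Summing over $i$ and using $\rho>1/4$, we obtain
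\begin{equation}\label{jumps}
\Bigl\|\frac1{\sqrt n}\sum_{i=1}^n\bigl\{s_n(x_i)-s(y_i)\bigr\}\Bigr\|_L
\le\frac{2(1+\tau_n^2)\|N_T\|_L+C}{\sqrt n}=O(n^{1/2-2\rho})\longrightarrow0 .
\end{equation}

Next, we remove the drift. We have $s(y_i)-s(g_i)=(g_ie_i^\top+e_ig_i^\top+e_ie_i^\top,\,0)$. The quadratic terms are negligible, because $\sum_i|e_i|^2\le T(b^*)^2$. For the cross terms, write
\[
\sqrt{\frac Tn}\sum_{i=1}^ng_ie_i^\top
=h_n\sum_{i=1}^ng_ib_{t_{i-1}}^\top+\sum_{i=1}^n\int_{t_{i-1}}^{t_i}g_i(b_t-b_{t_{i-1}})^\top dt .
\]
The matrices $g_ib_{t_{i-1}}^\top$ are martingale differences. By \eqref{burk} and the Minkowski and Cauchy--Schwarz inequalities, the norm $\|\cdot\|_L$ of the right-hand side is at most
\[
Ch_n\sqrt n+\|g_1\|_{2L}\int_0^T\bigl\|b_t-b_{h_n\lfloor t/h_n\rfloor}\bigr\|_{2L}\,dt .
\]
This tends to zero by dominated convergence, since $b$ is almost surely continuous at each fixed $t$ and $|b_t|\le b^*$. Together with \eqref{jumps}, this proves $\|G_n-G_n^0\|_L\to0$.

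The other two claims follow because $\E[G_n^0]=0$ and, by \eqref{burk}, $\sup_n\|G_n^0\|_L<\infty$.
\end{proof}

The rest of the argument uses only \eqref{key} and Lemma \ref{lem:G}.

\begin{lemma}\label{lem:path}
There is a constant $K$ such that $|\psi(\theta)|\le K|\theta-\theta_0|$ on $\bar\Theta$. Moreover,
\begin{equation}\label{quad}
\HH_n(\theta_0+u/\sqrt n)-\HH_n(\theta_0)\le|u|\bigl(K|G_n|-\chi|u|\bigr)
\end{equation}
whenever $\theta_0+u/\sqrt n\in\bar\Theta$, and
\begin{equation}\label{ubound}
|\hat u_n|\le K|G_n|/\chi .
\end{equation}
\end{lemma}
\begin{proof}
The ratio $|\psi(\theta)|/|\theta-\theta_0|$ is bounded near $\theta_0$, where $\psi$ is differentiable and $\psi(\theta_0)=0$. It is bounded elsewhere because $\psi$ is continuous on the compact set $\bar\Theta$. Condition [B1] extends to $\bar\Theta$ by continuity, so \eqref{key} gives \eqref{quad}. At $u=\hat u_n$ the left-hand side of \eqref{quad} is non-negative, which gives \eqref{ubound}.
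\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ld}}]
If $K|G_n|+2\le\chi r$, then \eqref{quad} gives $\mathbf Z_n(u)\le e^{-2r}$ for all $u\in\mathbb U_n$ with $|u|\ge r$. The probability in question is therefore at most
\[
\PP\bigl(K|G_n|+2>\chi r\bigr)\le(\chi r)^{-L}\sup_n\E\bigl[(K|G_n|+2)^L\bigr],
\]
and the supremum is finite by Lemma \ref{lem:G}.
\end{proof}

For $\theta\in\Theta$, let $A(\theta)$ be the linear map $v\mapsto\partial_\theta\langle v,\psi(\theta)\rangle$ from $\R^{p\times p}\times\R$ to $\R^q$. Put $A=A(\theta_0)$.

\begin{lemma}\label{lem:normal}
The matrix $\II$ is positive definite, $AG_n=\II\hat u_n+o_p(1)$, and $\hat u_n\stackrel{d}{\longrightarrow}\II^{-1/2}Z_q$.
\end{lemma}
\begin{proof}
By differentiating $\psi$, we find that the $j$-th coordinate of $A(\theta)(Q,\nu)$ is
\[
\frac12\tr\Bigl(\Sig(\theta)^{-1}\,\partial_j\Sig(\theta)\,\Sig(\theta)^{-1}\bigl(Q-\nu\Sig(\theta)\bigr)\Bigr).
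\]
For $(Q,\nu)=\bar s$ this is $\partial_j\YY(\theta)$, and its last factor vanishes at $\theta_0$. Hence $\partial_\theta\YY(\theta_0)=A\bar s=0$ and $\partial_\theta^2\YY(\theta_0)=-\II$. Now [B1] implies $u^\top\II u\ge2\chi|u|^2$ for all $u$.

Next, take $(Q,\nu)=s(g_1)$. For symmetric matrices $M$ and $M'$, the Gaussian fourth-moment formula gives $\Cov(g_1^\top Mg_1,g_1^\top M'g_1)=2\tr(M\Sig_0M'\Sig_0)$. Thus $As(g_1)$ has covariance $\II$. By Lemma \ref{lem:G} and the central limit theorem,
\[
AG_n=AG_n^0+o_p(1)\stackrel{d}{\longrightarrow}\II^{1/2}Z_q .
\]

By Lemma \ref{lem:G} and \eqref{ubound}, both $G_n$ and $\hat u_n$ are $O_p(1)$. In particular, $\hat\theta_n\to\theta_0$ in probability. With probability tending to one, $\hat\theta_n$ lies in the open set $\Theta$, and the gradient of \eqref{key} vanishes there:
\[
0=\sqrt n\,\partial_\theta\YY(\hat\theta_n)+A(\hat\theta_n)G_n=-\II\hat u_n+AG_n+o_p(1).
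\]
The second equality uses $\partial_\theta\YY(\theta)=-\II(\theta-\theta_0)+o(|\theta-\theta_0|)$ and the continuity of $A(\theta)$. The remaining two claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:moment}}]
The moment bounds follow from \eqref{ubound} and Lemma \ref{lem:G}. They make $f(\hat u_n)$ uniformly integrable, so Lemma \ref{lem:normal} gives the convergence of the expectations.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bias}}]
For fixed $n$, the truncation makes $G_n$ and $\sup_{\theta\in\bar\Theta}|\HH_n(\theta)|$ bounded, so all expectations below exist. For non-random $\theta$, put $\bar\HH_n(\theta)=\E_{\mathbb Z_n}[\HH_n(\mathbb Z_n,\theta)]=\E[\HH_n(\theta)]$. Subtracting from \eqref{key} its expectation cancels $n\YY(\theta)$ and leaves
\[
\HH_n(\theta)-\bar\HH_n(\theta)=\HH_n(\theta_0)-\bar\HH_n(\theta_0)+\sqrt n\,\bigl\langle G_n-\E[G_n],\psi(\theta)\bigr\rangle
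\]
for all $\theta\in\bar\Theta$. Substitute $\theta=\hat\theta_n$ and take expectations. With $v_n=\sqrt n\,\psi(\hat\theta_n)$, the bias in the theorem is exactly
\begin{equation}\label{cov}
\E\bigl[\HH_n(\hat\theta_n)-\bar\HH_n(\hat\theta_n)\bigr]
=\E\bigl[\langle G_n,v_n\rangle\bigr]-\bigl\langle\E[G_n],\E[v_n]\bigr\rangle .
\end{equation}

Lemma \ref{lem:path} gives $|v_n|\le K|\hat u_n|\le K^2|G_n|/\chi$. By Lemma \ref{lem:G}, the last term of \eqref{cov} therefore tends to zero, and $\sup_n\|\langle G_n,v_n\rangle\|_2<\infty$. In particular, $\langle G_n,v_n\rangle$ is uniformly integrable. Since $\psi$ is differentiable at $\theta_0$ and both $G_n$ and $\hat u_n$ are $O_p(1)$, Lemma \ref{lem:normal} yields
\[
\langle G_n,v_n\rangle=\hat u_n^\top AG_n+o_p(1)=\hat u_n^\top\II\hat u_n+o_p(1)\stackrel{d}{\longrightarrow}|Z_q|^2 .
\]
Hence \eqref{cov} converges to $\E[|Z_q|^2]=q$.
\end{proof}

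\begin{thebibliography}{99}
\bibitem{Akaike} Akaike, H. (1974). A new look at the statistical model identification. \emph{IEEE Transactions on Automatic Control}, \textbf{19}, 716--723.

\bibitem{BS} Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.

\bibitem{Burkholder} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, \textbf{1}, 19--42.

\bibitem{Efron86} Efron, B. (1986). How biased is the apparent error rate of a prediction rule? \emph{Journal of the American Statistical Association}, \textbf{81}, 461--470.

\bibitem{Efron04} Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{Journal of the American Statistical Association}, \textbf{99}, 619--632.

\bibitem{EM} Eguchi, S. and Masuda, H. (2022). Gaussian quasi-information criteria for ergodic L\'evy driven SDE. arXiv:2203.04039.

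\bibitem{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

\bibitem{KUdiff} Kusano, S. and Uchida, M. (2024). Quasi-Akaike information criterion of structural equation modeling with latent variables for diffusion processes. arXiv:2402.08959.

\bibitem{KUjump} Kusano, S. and Uchida, M. (2025). Statistical inference in SEM for diffusion processes with jumps based on high-frequency data. arXiv:2505.12712.

\bibitem{KU} Kusano, S. and Uchida, M. (2025). Akaike-type information criterion of SEM for jump-diffusion processes based on high-frequency data. arXiv:2511.14333.

\bibitem{KUbic} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.

\bibitem{MN} Magnus, J. R. and Neudecker, H. (1999). \emph{Matrix Differential Calculus with Applications in Statistics and Econometrics}, revised edition. Wiley.

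\bibitem{Mancini} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scandinavian Journal of Statistics}, \textbf{36}, 270--296.

\bibitem{MAR} Mitchell, J. D., Allman, E. S. and Rhodes, J. A. (2022). A generalized AIC for models with singularities and boundaries. arXiv:2211.04136.

\bibitem{NN} Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.

\bibitem{Nishiyama} Nishiyama, Y. (2010). Moment convergence of $M$-estimators. \emph{Statistica Neerlandica}, \textbf{64}, 505--507.

\bibitem{OY} Ogihara, T. and Yoshida, N. (2011). Quasi-likelihood analysis for the stochastic differential equation with jumps. \emph{Statistical Inference for Stochastic Processes}, \textbf{14}, 189--229.

\bibitem{SY} Shimizu, Y. and Yoshida, N. (2006). Estimation of parameters for diffusion processes with jumps from discrete observations. \emph{Statistical Inference for Stochastic Processes}, \textbf{9}, 227--277.

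\bibitem{Uchida} Uchida, M. (2010). Contrast-based information criterion for ergodic diffusion processes from discrete observations. \emph{Annals of the Institute of Statistical Mathematics}, \textbf{62}, 161--187.

\bibitem{Uehara} Uehara, Y. (2025). Predictive information criterion for jump diffusion processes. arXiv:2508.00411.

\bibitem{Yoshida} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Annals of the Institute of Statistical Mathematics}, \textbf{63}, 431--479.
\end{thebibliography}

\end{document}
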